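# Ten Unicast Sessions Can Restrict Vector Routing to the Multiples of Any Message Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized M-network of Das and Rai has a $d$ dimensional vector routing solution exactly when $m$ divides $d$. It uses $m^2$ sources and $m^m$ terminals. We show that, for routing, neither number has to grow with $m$. For every $m\ge 2$, we construct an acyclic network with ten unit rate unicast sessions and $O(\log m)$ unit capacity edges which has a $d$ dimensional vector routing solution if and only if $m$ divides $d$. The number of edges is optimal up to a constant factor for a fixed number of sessions, and two sessions do not suffice when $m\ge 3$. The restriction applies to routing only: for $m\ge 7$, our network is scalar linearly solvable over every field.

## I. Introduction

In network coding [1], as in routing, it may be necessary to split a message into several symbols before it can be delivered. The number of symbols is called the message dimension. The M-network of Médard *et al.* [2] is solved by routing in dimension two and has no scalar linear solution. Das and Rai [3] extended it to a network whose vector linear solutions exist precisely in the dimensions divisible by a given integer $m$. Their solution is a routing scheme, so the same dimensions are the ones in which routing succeeds. Their network has $m^2$ sources and $m^m$ terminals. One may ask whether a large dimension can be forced only by a large number of messages or demands. We show that for routing the answer is no: ten messages, each demanded by one terminal, are enough for every $m$.

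The earlier work closest to this question is the following. Lehman and Lehman [4] gave networks that are solvable only when the alphabet size is a perfect $m$-th power, and networks that need a message length exponential in their size. Connelly and Zeger [5] gave another network which is vector linearly solvable exactly in the multiples of $m$, and [6] extended the result of [3] to fractional codes. In all these families, the number of messages grows with the dimension being forced. Cannons *et al.* [7] proved that the routing capacity is rational and achievable. Huang and Ramamoorthy [8] exhibited two unit rate sessions which have a vector routing solution and a scalar coding solution, but no scalar routing solution.

For unicast sessions, the dimension of a routing solution is a common denominator of a multicommodity flow. Such denominators are known to be unbounded in directed graphs. This holds already for two commodities, by Itai's reduction from linear programming [9]; see also Hirai and Koichi [10]. However, those results place no bound on the total flow relative to the unit of capacity. Splitting the commodities into unit rate sessions therefore gives no bound on the number of sessions. We know of no earlier acyclic example with unbounded denominators in which the capacities are integers and the total demand is bounded.

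Section II fixes the model. Section III describes the network and states the results. The two theorems are proved in Sections IV and V, and Section VI concludes the paper.

## II. Preliminaries

A network is a directed acyclic graph $(V,E)$ whose edges have unit capacity. A *session* $X$ consists of a source $s_X$ with no incoming edge and a terminal $t_X$ with no outgoing edge. The source generates one message, which is demanded only by $t_X$. Distinct sessions have distinct sources, distinct terminals and independent messages.

In dimension $d$, every message consists of $d$ symbols and every edge carries at most $d$ symbols. In a *vector linear code*, the symbols leaving a node are linear combinations of those that it generates or receives. In a *vector routing code*, they are copies of such symbols. A code is a *solution* if every terminal recovers its message. A code with $d=1$ is called *scalar*.

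In a routing solution, each symbol can be traced back from its terminal to its source. Hence a $d$ dimensional routing solution exists if and only if one can choose $d$ paths from $s_X$ to $t_X$ for every $X$, with repetition allowed, so that each edge lies on at most $d$ of the chosen paths.

We build our network from three kinds of parts.

- A *gate* is a single edge. Distinct gates have no common node.
- A *link* $x\to y$ consists of ten paths of length two, with new middle nodes, from the head of $x$ to the tail of $y$. Here $x$ may also be a source and $y$ a terminal. With ten sessions, a link never limits the traffic.
- A *track* is a sequence of gates in which each gate is linked to the next.

A session $X$ is *attached* to a track by linking $s_X$ to the first gate and the last gate to $t_X$. If the track is empty, we add the link $s_X\to t_X$ instead.

## III. Main Result

The network depends on a base two expansion of $m$ with a redundant set of digits.

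**Lemma 1.** *Let $m\ge2$ and $\kappa_0=1$. There are digits $\kappa_1,\dots,\kappa_N\in\{1,\dots,6\}$ such that*
$$m=\sum_{n=1}^N \kappa_n2^{N-n},\qquad 2\le\kappa_1\le4,\qquad \kappa_n\le 6\kappa_{n-1}-4\kappa_{n-2}\quad(2\le n\le N).$$
*For $m\ge7$, they can be chosen so that also $N\ge2$, $\kappa_N\ge3$ and $6\kappa_N-4\kappa_{N-1}\ge6$.*

*Proof.* For $m=2,3,\dots,18$, take the digit strings
$$2,\ 3,\ 4,\ 21,\ 22,\ 23,\ 24,\ 25,\ 26,\ 35,\ 36,\ 45,\ 46,\ 223,\ 224,\ 233,\ 234.$$
For $m\ge19$, write $m=2m'+\kappa$ with $\kappa\in\{5,6\}$. Then $m'\ge7$, so by induction $\kappa$ may be appended to the string of $m'$. The additional conditions persist, since $6\kappa-4\cdot6\ge6$. ∎

Fix the digits given by this proof, and note that $N\le\log_2m$. Put $y_0=\gamma_0=P_0=0$ and $P_1=1$, and define
$$y_n=2y_{n-1}+\kappa_n,\qquad \gamma_n=y_n-y_{n-1}\qquad(1\le n\le N),$$
$$P_n=2\gamma_{n-1}\quad(2\le n\le N),\qquad p_n=P_n-P_{n-1}\quad(1\le n\le N).$$
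Thus $y_N=m$. Substitution gives $4p_1-y_1=4-\kappa_1$ and, for $n\ge2$,
$$4p_n-y_n=6\kappa_{n-1}-4\kappa_{n-2}-\kappa_n .$$
Therefore
$$0\le 4p_n-y_n\le36\qquad(1\le n\le N).\tag{1}$$

Split $y_n$ into four nearly equal parts $y_{n,i}=\lfloor (y_n+4-i)/4\rfloor$, $1\le i\le4$, and put $y_{n,0}=p_n$. By (1), $y_{n,0}\ge y_{n,1}\ge\dots\ge y_{n,4}$.

The network $\mathcal N_m$ has the ten sessions $A,B,C,J,K_1,K_2,K_3,S,W,Z$ and the following tracks.

| Tracks | Gates, in order | Attached sessions |
|---|---|---|
| two $a$-tracks, $i=1,2$ | $a^i_{n,k}$ for $1\le n<N$ and $0\le k\le2$, in lexicographic order of $(n,k)$ | $J,Z$ |
| the $b$-track | $b_1,\dots,b_N$ | $B$ |
| the $c$-track | $c_{N-1},\dots,c_1$ | $C$ |
| four $e$-tracks, $i=1,\dots,4$ | $e^i_N,\dots,e^i_1$ | $K_1,K_2,K_3$ |
| the $g$-track | the gates of the sets $G_W$ and $G_{n,i}$, in any order | $S$ |

The sets in the last row are disjoint, with $|G_W|=\kappa_N$ and $|G_{n,i}|=y_{n,i}-y_{n,i+1}$ for $1\le n\le N$ and $0\le i\le3$. We call $a_{n,k}=\{a^1_{n,k},a^2_{n,k}\}$ and $e_n=\{e^1_n,\dots,e^4_n\}$ *columns*.

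The remaining links are listed below. In the list, $a^i_{0,2}$, $b_0$, $c_N$, $c_0$ and $e^i_0$ stand for $s_Z$, $s_B$, $s_A$, $t_C$ and $t_A$ respectively, and $e^0_n$ stands for $b_{n-1}$.

1. $s_S\to b_1\to t_S$.
2. $a^i_{n-1,2}\to b_{n+1}$ for $1\le n<N$ and $i=1,2$; and $b_N\to t_Z$.
3. $s_C\to a^1_{n,0}\to a^2_{n,0}\to c_{n-1}$ for $1\le n<N$.
4. $s_W\to a^1_{n,k}\to a^2_{n,k}\to t_W$ for $1\le n<N$ and $k=1,2$; and $s_W\to g\to t_W$ for $g\in G_W$.
5. $e^0_n\to e^1_n\to e^2_n\to e^3_n\to e^4_n\to t_B$ for $1\le n\le N$; and $e^i_n\to g\to t_B$ for $g\in G_{n,i}$.
6. $c_n\to e^i_{n-1}$ and $e^i_1\to t_A$ for $1\le n\le N$ and $1\le i\le4$; and $s_A\to c_{N-1}$ if $N>1$.

Order the gates by their letters $a,b,c,e,g$, then by position along the track, and then by superscript. Every link goes forward in this order, so $\mathcal N_m$ is acyclic. By (1), the sets $G_{n,0},\dots,G_{n,3}$ together contain fewer than ten gates for each $n$. Hence $\mathcal N_m$ has $O(\log m)$ edges.

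**Theorem 1.** *For every $m\ge2$, the network $\mathcal N_m$ has a $d$ dimensional vector routing solution if and only if $d$ is a multiple of $m$.*

The next theorem limits any further reduction in size. Its proof uses only standard flow arguments.

**Theorem 2.** *Suppose that a network with $k$ sessions and edge set $E$ has a vector routing solution. Then it has one of dimension at most $3^{k|E|/2}$. If $k=2$, it has one of dimension $2$.*

The two theorems give the following corollary.

**Corollary 3.** *Fix $k\ge10$. Among the networks with $k$ sessions whose routing dimensions are exactly the multiples of $m$, the least number of edges is $\Theta(\log m)$. For $k=2$ and $m\ge3$, there is no such network.*

For $k>10$, the upper bound follows by adding $k-10$ sessions, each served by a separate edge.

**Remark 1.** Unlike the theorem of [3], Theorem 1 does not extend to linear codes. For $m\ge7$, the network has the following scalar solution over every field. Send $B$, $C$ and $S$ along their tracks, and send $J$ and $Z$ along one $a$-track each. Send $A$ along $e^1_{N-1},\dots,e^1_1$, and send $K_1,K_2,K_3$ along the other three $e$-tracks. Let $g',g'',g'''$ be three gates of $G_W$, in track order. Add the symbol of $W$ to the $g$-track at the tail of $g''$, and subtract it at the tail of $g'''$. Then $t_W$ takes the difference of the symbols on $g''$ and $g'$. So, with ten sessions, coding can lower the dimension from exponential in the network size to one.

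## IV. Proof of Theorem 1

We first describe the idea. The session $S$ fills the $g$-track unless some of its symbols use $b_1$. Each symbol diverted in this way frees one place on every $g$-gate. (Such a chain of shared edges is a familiar device; see, for example, the forced-chain networks of [11].) The diverted symbols push symbols of $B$ off the $b$-track, and these have to cross the four $e$-tracks. To make room, symbols of $A$ stay longer on the $c$-track. They displace symbols of $C$, which have to cross the two $a$-tracks. This pushes symbols of $Z$ onto the $b$-track one gate further along, and the process repeats with larger amounts. Thus $S$ can divert only a small part of its message. The session $W$ ensures that it cannot divert less.

*Necessity.* Fix the paths of a $d$ dimensional routing solution. For a session $X$ and a gate $h$, let $X(h)$ be the number of paths of $X$ that use $h$. For a column, let $X(\cdot)$ be the sum over its gates. Put
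$$\sigma=S(b_1),\qquad \beta_n=d-B(b_n)\quad(1\le n\le N),$$
$$\alpha_n=d-C(c_n)\quad(1\le n<N),\qquad \alpha_N=d .$$
We use two sets of inequalities.

**Set I:**
$$\sigma\le\beta_1,\qquad B(g)+W(g)\le\sigma\quad\text{for every $g$-gate } g,\tag{2}$$
$$C(a_{n,k})+W(a_{n,k})\le\beta_{n+1}\qquad(1\le n<N,\ 0\le k\le2),\tag{3}$$
$$B(e_n)\le\alpha_n\qquad(1\le n\le N).\tag{4}$$

**Set II:**
$$4\beta_n\le\sum_{j=1}^n\bigl(\alpha_j+(4p_j-y_j)\sigma\bigr)\qquad(1\le n\le N),\tag{5}$$
$$2\alpha_n\le\sum_{j=2}^{n+1}\beta_j\qquad(1\le n<N),\tag{6}$$
$$d\le\kappa_N\sigma+\sum_{j=2}^{N}\beta_j .\tag{7}$$

Two properties of the links are used throughout. First, a path that has left the gates of one letter never returns to them. Second, a link between two gates of the same letter either advances one position along a track or raises the superscript by one within a column.

**Claim 1.** *Every inequality of Set I holds.*

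*Proof.* The capacity of $b_1$ gives $\sigma\le\beta_1$. A path of $S$ that avoids $b_1$ begins at the first $g$-gate, and it can reach $t_S$ only from the last one. Hence $S(g)\ge d-\sigma$ for every $g$-gate, which proves (2).

Every path of $J$ meets every $a$-column, so $J(a_{n,k})\ge d$. Consider a path of $Z$ that avoids the column $a_{n,k}$. It cannot reach the last $a$-column, so it enters $t_Z$ from $b_N$. It joins the $b$-track by a link $a^i_{j-1,2}\to b_{j+1}$. Here $j\le n$, since otherwise the path would have met $a_{n,k}$. So the path uses $b_{n+1}$. Therefore
$$Z(a_{n,k})\ge d-Z(b_{n+1})\ge d-\beta_{n+1}.$$
The column has total capacity $2d$, and (3) follows.

Every path of $K_1$, $K_2$ or $K_3$ meets every $e$-column. Since such a column has total capacity $4d$, we have $A(e_n)+B(e_n)\le d$. This gives (4) for $n=N$.

Now let $n<N$. A path of $A$ that avoids $c_n$ takes a link $c_j\to e^i_{j-1}$ with $j>n$. It must continue to the column $e_1$ in order to reach $t_A$, so it meets $e_n$. Therefore
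$$A(e_n)\ge d-A(c_n)\ge d-\alpha_n,$$
which gives (4). ∎

**Claim 2.** *Every inequality of Set II holds.*

*Proof.* Exactly $\beta_n$ paths of $B$ avoid $b_n$. Each of them leaves some $b_{j-1}=e^0_j$ with $j\le n$ by a link of item 5. Afterwards it can visit only $e$-columns of index at most $n$. Fix $i\in\{1,2,3,4\}$. Such a path either uses a gate $e^i_j$ with $j\le n$, or enters the $g$-track before its superscript reaches $i$. In the second case it uses a gate of some $G_{j,i'}$ with $j\le n$ and $i'<i$. For each $j$ there are $p_j-y_{j,i}$ such gates. By (2),
$$\beta_n\le\sum_{j=1}^n\bigl(B(e^i_j)+(p_j-y_{j,i})\sigma\bigr).$$
Adding these four inequalities and using (4) gives (5).

For $n<N$, exactly $\alpha_n$ paths of $C$ avoid $c_n$. To reach $t_C$, each of them must take a link $a^2_{j,0}\to c_{j-1}$ with $j\le n$. Its first gate is then $a^1_{j',0}$ for some $j'\le j$. So each of these paths is counted at least twice in $\sum_{j=1}^nC(a_{j,0})$. Now (3) gives (6).

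The last gate of a path of $W$ either lies in $G_W$ or is some $a^2_{n,k}$ with $k\ge1$. In the second case, the first gate of the path is some $a^1_{n',k'}$ with $k'\ge1$. Hence
$$2d\le2\sum_{g\in G_W}W(g)+\sum_{n=1}^{N-1}\bigl(W(a_{n,1})+W(a_{n,2})\bigr).$$
Using (2) and (3), we get (7). ∎

We now combine these inequalities. For $0\le n\le N$, define
$$U_n=\sum_{j=1}^n(\alpha_j-\sigma y_j),\qquad V_n=\sum_{j=1}^n(\beta_j-\sigma P_j).$$
Then $U_0=V_0=0$, and $V_1\ge0$ by (2). The definitions in Section III give
$$\sum_{j=1}^np_j=P_n,\qquad \sum_{j=2}^{n+1}P_j=2y_n,\qquad m=2y_{N-1}+\kappa_N .$$
With these identities and $V_1\ge0$, the inequalities (5), (6) and (7) imply, in turn,
$$U_n\ge4(V_n-V_{n-1})\qquad(1\le n\le N),\tag{8}$$
$$V_{n+1}\ge2(U_n-U_{n-1})\qquad(1\le n<N),\tag{9}$$
$$U_N-U_{N-1}=d-\sigma m\le V_N.\tag{10}$$

**Claim 3.** *For $1\le n\le N$, we have $V_n\ge4V_{n-1}\ge0$, $U_n\ge4U_{n-1}\ge0$ and $U_n\ge3V_n$.*

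*Proof.* For $n=1$, this follows from $V_1\ge0$ and (8). Suppose that it holds for some $n<N$. By (9),
$$V_{n+1}\ge\tfrac32U_n\ge\tfrac92V_n .$$
By (8), it follows that
$$U_{n+1}\ge3V_{n+1}\ge\tfrac92U_n .$$
This proves the claim for $n+1$. ∎

From Claim 3 and (10),
$$0\le\tfrac94V_N\le\tfrac34U_N\le U_N-U_{N-1}=d-\sigma m\le V_N .$$
This is possible only if $V_N=0$ and $d=\sigma m$. Since $\sigma$ is an integer, $m$ divides $d$.

*Sufficiency.* It is enough to route in dimension $m$, because a solution can be repeated. The numbers of symbols used below are nonnegative integers. Indeed, (1) gives $p_n>0$, and hence $\gamma_0\le\gamma_1\le\dots\le\gamma_{N-1}$. Also $2\gamma_{N-1}\le2y_{N-1}\le m$ and $P_N\le m$. Finally, $y_{n,i}$ is nondecreasing in $n$ for each $i\ge1$, with $y_{0,i}=0$.

- **$S$:** One symbol uses $b_1$. The other $m-1$ symbols follow the $g$-track.
- **$W$:** One symbol uses each gate of $G_W$. For each $n<N$, $\gamma_n$ symbols cross each of the columns $a_{n,1}$ and $a_{n,2}$. The total is $\kappa_N+2y_{N-1}=m$.
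- **$C$:** For each $n<N$, $\gamma_n$ symbols cross the column $a_{n,0}$ and then follow $c_{n-1},\dots,c_1$. The other $m-y_{N-1}$ symbols follow the whole $c$-track.
- **$Z$ and $J$:** For each $n<N$ and each $a$-track, $\gamma_n-\gamma_{n-1}$ symbols of $Z$ follow the part of that track before $a_{n,0}$, and then follow $b_{n+1},\dots,b_N$. The two sessions have $2(m-\gamma_{N-1})$ other symbols. Half of these follow each $a$-track to its end.
- **$B$:** For each $n\le N$, $p_n$ symbols follow $b_1,\dots,b_{n-1}$ and then leave the track. For each $g\in G_{n,i}$, one of them uses $e^1_n,\dots,e^i_n$ and then $g$. The remaining $y_{n,4}$ cross the whole column $e_n$. The other $m-P_N$ symbols follow the whole $b$-track.
- **$A$:** For each $n\le N$ and $1\le i\le4$, $y_{n,i}-y_{n-1,i}$ symbols follow $c_{N-1},\dots,c_n$ and then $e^i_{n-1},\dots,e^i_1$. The total is $y_N=m$.
- **$K_1,K_2,K_3$:** Of their $3m$ symbols, $m-y_{N,i}$ follow the $i$-th $e$-track.

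The loads on the gates are as follows.

| Gate | Symbols carried |
|---|---|
| $a^i_{n,k}$ | $m-\gamma_n$ of $Z$ and $J$; $\gamma_n$ of $C$ or $W$ |
| $b_n$ | $m-P_n$ of $B$; $P_n$ of $S$ if $n=1$, and of $Z$ otherwise |
| $c_n$ | $m-y_n$ of $C$; $y_n$ of $A$ |
| $e^i_n$ | $m-y_{N,i}$ of $K_1,K_2,K_3$; $y_{N,i}-y_{n,i}$ of $A$; $y_{n,i}$ of $B$ |
| $g$ | $m-1$ of $S$; one of $B$ or $W$ |

Every gate carries exactly $m$ symbols, so this is an $m$ dimensional routing solution. ∎

**Remark 2.** Integrality was used only in the last step of the necessity proof. The same inequalities hold for paths with nonnegative real weights. Thus every feasible fractional multicommodity flow in $\mathcal N_m$, with unit demands, sends exactly $1/m$ of the commodity $S$ through $b_1$.

## V. Proof of Theorem 2

Take a nonnegative variable for the flow of each session on each edge, and a nonnegative slack variable for each edge. Impose the conservation equations for unit demands and one capacity equation for each edge. A routing solution, divided by its dimension, satisfies this system. Hence the system has a basic feasible solution.

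The coefficient matrix has entries in $\{0,\pm1\}$. Each of the $k|E|$ flow columns has at most three nonzero entries, and each slack column has one. By Hadamard's inequality, the determinant of the basis has absolute value $D\le3^{k|E|/2}$. By Cramer's rule, $D$ times the basic solution is integral. Decomposing these integral flows into paths gives a $D$ dimensional routing solution.

Now let $k=2$, and fix a $d$ dimensional routing solution. For a session $X$, let $H_X$ be the subgraph formed by its paths. Call an edge of $H_X$ *full* if all $d$ paths of $X$ use it. Give capacity two to the full edges and capacity one to the other edges of $H_X$.

A cut separating $s_X$ from $t_X$ in $H_X$ either has at least two edges or consists of one full edge. By the max-flow min-cut theorem, there are two paths for $X$ that respect these capacities. An edge that is full for one session does not belong to the subgraph of the other. So every edge lies on at most two of the four paths, and they form a $2$ dimensional routing solution. ∎

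## VI. Conclusion

Ten unit rate unicast sessions and $O(\log m)$ unit capacity edges suffice to confine vector routing to the multiples of any given $m$, and this number of edges has the optimal order for a fixed number of sessions. The least number of sessions for which the required routing dimension is unbounded lies between three and ten, and we have not determined it. We also do not settle whether a fixed number of unit rate sessions in an acyclic network can force an unbounded dimension for vector linear codes.
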